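\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\var}{\operatorname{\mathbf{var}}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{Optimal Exact Estimation for Markov Chain Equilibrium Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct unbiased estimators, with finite expected work, for every integrable functional of a positive Harris recurrent Markov chain. Suitably tuned, they converge at the square root rate whenever the one-step standard deviation of a solution to Poisson's equation is integrable. The central limit theorem for time averages is not needed. For chains with a recurrent state, we give a necessary and sufficient condition for any unbiased algorithm to attain this rate locally uniformly, and we find the best possible constant. We also give a drift criterion whose exponent cannot be improved.
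\end{abstract}

\section{Introduction}\label{sec:1}

An \emph{exact estimation} algorithm simulates finitely many transitions of a Markov chain $X$, with kernel $P$ and equilibrium distribution $\pi$, and returns a random variable $Z$ whose mean is $\alpha=\pi f\triangleq\int f\,d\pi$. If $\xi$ is the number of transitions used, its efficiency is measured by
\[
W=\E\xi\cdot\var Z,
\]
which we take to be infinite if either factor is. When $W<\infty$, the average $\bar Z(c)$ of the independent copies of $Z$ completed within a budget $c$ satisfies
\begin{equation}\label{eq:clt}
c^{1/2}(\bar Z(c)-\alpha)\Rightarrow\sqrt W\,N(0,1)
\end{equation}
as $c\to\infty$ \citep{GW92}. \citet{GR14} introduced such algorithms for positive Harris recurrent chains. Their Theorems 2 and 3 give unbiasedness for bounded $f$, and give (\ref{eq:clt}) if, in addition, the regeneration cycle length $T$ satisfies $\E T^r<\infty$ for some $r>2$.

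Their coupling approach was extended by \citet{JOA20}, \citet{MDDJ20} and \citet{DJLV22}. The last of these papers obtains finite variance when the meeting time has a moment of order $r>2$ and $f\in L^q(\pi)$ for some $q>2r/(r-2)$. It notes that this is more than the central limit theorem (CLT) for time averages requires. Under contraction-type assumptions, unbiased estimators can approach the efficiency of time averages \citep{K22,PP26}. The regenerative estimator of \citet{BGP19} needs no coupling, but its analysis uses cycle moments of order greater than three. All of these square root rates are obtained in settings where time averages already converge at that rate.

Here we identify the condition that actually governs exact estimation. Let $g$ solve Poisson's equation $g-Pg=f-\alpha$, and let $v(x)$ be the standard deviation of $g(X_1)$ given $X_0=x$. The variance constant for time averages is $\sigma^2=\pi(v^2)$. We show that, for every positive Harris chain, $W$ can be brought down to $(\pi v)^2$, up to an arbitrarily small error (Theorem~\ref{thm:harris}). This never exceeds $\sigma^2$, and it can be finite when $\sigma^2$, or even $\pi(f^2)$, is infinite. Our main result, Theorem~\ref{thm:main}, adds a converse for chains with a recurrent state. Apart from a trivial case, some unbiased algorithm has bounded $W$ near $P$ if and only if $v$, and its analogue for the mean hitting time of that state, are $\pi$-integrable. The best constant is then exactly $(\pi v)^2$.

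The closest earlier work on this constant is that of \citet{WAS20}. They showed that $(\pi v)^2$ is the optimal asymptotic variance among weighted ensemble methods, for $V$-uniformly ergodic chains with $f^2/V$ bounded. Those methods retain the initial bias of time averages. Our estimators are unbiased and need no rate of ergodicity, and our lower bound covers all unbiased algorithms. Like weighted ensemble, our construction uses splitting and roulette \citep{KH51}, so it must be possible to continue the chain several times from a visited state. The tuning that attains $(\pi v)^2$ depends on $P$, as does the optimal truncation law of \citet{GR14}. We therefore also analyze an untuned version, and a version tuned only by a Lyapunov function.

Section~\ref{sec:2} removes the bias from a ratio estimator under first moment assumptions, and Section~\ref{sec:3} applies this to branching regeneration cycles. Section~\ref{sec:4} proves the main result. Section~\ref{sec:5} develops the drift criterion, and Section~\ref{sec:6} works out three examples.

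\section{Exact Estimation for Ratios}\label{sec:2}

Suppose that we can generate independent and identically distributed (iid) copies of an integrable triple $(Y,D,C)$, where $C\ge0$ is the work needed to generate it and $\mu\triangleq\E D>0$. We allow $D$ to be negative. The goal is to estimate $\alpha=\E Y/\mu$. Put $R=Y-\alpha D$.

A \emph{block with horizon} $t>0$ is obtained by generating triples until the sum of the $D_i$'s is at least $t$. If this takes $N$ triples, set
\[
L=\sum_{i=1}^N D_i,\qquad B=L-t,\qquad M=\sum_{i=1}^N R_i,\qquad
\hat\alpha=\frac1L\sum_{i=1}^N Y_i=\alpha+\frac ML .
\]
This is the low-bias estimator of \citet{MH82}. First passage times of a random walk with positive drift have finite mean \citep[Chapter 3]{G09}. Wald's identities therefore give
\begin{equation}\label{eq:wald}
\mu\E N=t+\E B,\qquad \E M=0,\qquad \E|M|\le\E N\,\E|R|,\qquad \E M^2=\E N\,\E R^2,
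\end{equation}
the last when $\E R^2<\infty$. The mean work for a block is $\E N\,\E C$.

To bound the overshoot, take $d>0$ so large that $\gamma(d)\triangleq\E(D-d)^+/\mu<1$. Since $B\le D_N\le d+\sum_{i\le N}(D_i-d)^+$, we have $\E B\le d+\gamma(d)(t+\E B)$. Writing $B(s)$ for the overshoot at horizon $s$, we obtain
\begin{equation}\label{eq:over}
e(t)\triangleq\sup_{s\ge t}\frac{\E B(s)}{s}\le\frac{d/t+\gamma(d)}{1-\gamma(d)} .
\end{equation}
As $d$ may be taken arbitrarily large, $e(t)\to0$ as $t\to\infty$.

Observe that $\hat\alpha+(B/t)(\hat\alpha-\alpha)=\alpha+M/t$ has mean $\alpha$. This suggests replacing the unknown $\alpha$ on the left by an estimate from a new block, and iterating. We truncate the resulting series at random, in the spirit of \citet{Mc11} and \citet{RG15}; see \citet{MKJ19} for a related series for a reciprocal mean.

Fix $\kappa\ge1$ and $t_0=t$. At stage $k\ge0$, generate a fresh block with horizon $t_k$, and put
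\[
t_{k+1}=2(t_k+\kappa B_k),\qquad q_k=\frac{\kappa B_k}{t_k+\kappa B_k}.
\]
Proceed to stage $k+1$ with probability $q_k$, and otherwise stop. If $K$ is the last stage, the estimator is
\begin{equation}\label{eq:Z}
Z=\hat\alpha_0+\sum_{k=1}^K(-1)^k\omega_k(\hat\alpha_k-\hat\alpha_{k-1}),
\qquad \omega_k=\frac{t_k}{(2\kappa)^k\,t}.
\end{equation}

Because $q_kt_{k+1}=2\kappa B_k$ and $t_k\ge2^kt$, we have
$\E[t_{k+1};K\ge k+1]\le2\kappa e(2^kt)\,\E[t_k;K\ge k]$. Hence
\begin{equation}\label{eq:hor}
\E\sum_{k=0}^Kt_k\le t\Lambda(t),\qquad
\Lambda(t)\triangleq\sum_{k=0}^\infty\prod_{j<k}2\kappa e(2^jt)<\infty .
\end{equation}
In particular, $K<\infty$ a.s., and $\E\xi\le(1+e(t))\Lambda(t)\,t\,\E C/\mu$ by (\ref{eq:wald}).

For the mean and variance, collect terms in (\ref{eq:Z}) to get
\begin{equation}\label{eq:U}
Z-\alpha=\sum_{k=0}^K(-1)^k\omega_kU_k,\qquad
U_k=\frac{M_k}{L_k}\Big(1+\frac{t_k+\kappa B_k}{\kappa t_k}\,\I(K>k)\Big).
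\end{equation}
Condition on everything up to and including block $k$, so that only the decision to continue is random. Then $U_k$ has mean $M_k/t_k$, absolute mean $|M_k|/t_k$, and variance
\[
\frac{M_k^2}{t_k^2}\cdot\frac{B_kt_k}{\kappa(t_k+B_k)^2}\le\frac1{4\kappa}\cdot\frac{M_k^2}{t_k^2}.
\]
Since $\omega_k\le t_k/t$, (\ref{eq:wald}) and (\ref{eq:hor}) show that the terms of (\ref{eq:U}) are martingale differences with $\E\sum_{k\le K}\omega_k|U_k|\le(1+e(t))\Lambda(t)\E|R|/\mu$. Thus $\E Z=\alpha$. If $\E R^2<\infty$, adding their second moments gives
$\var Z\le(1+\frac1{4\kappa})(1+e(t))\Lambda(t)\E R^2/(\mu t)$, so that
\begin{equation}\label{eq:W}
W\le\Big(1+\frac1{4\kappa}\Big)(1+e(t))^2\Lambda(t)^2\,\frac{\E C\,\E R^2}{\mu^2}.
\end{equation}
Conversely, the conditional mean of $Z-\alpha$ given the first triple is $R_1/t$, so $\var Z<\infty$ forces $\E R^2<\infty$. Finally, $\Lambda(t)\le(1-2\kappa e(t))^{-1}$ once $2\kappa e(t)<1$. Choosing first $\kappa$, then $d$, and then $t$ large in (\ref{eq:over}) and (\ref{eq:W}), we arrive at the following result.

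\begin{thm}\label{thm:ratio}
For all $\kappa\ge1$ and $t>0$, the estimator (\ref{eq:Z}) is unbiased and $\E\xi<\infty$. Its variance is finite if and only if $\E R^2<\infty$. For each $\delta>0$, one can choose $\kappa$ and $t$ so that
\[
W\le(1+\delta)\,\E C\,\E R^2/\mu^2 .
\]
One choice serves for any family of laws under which $D$ is uniformly integrable and $\mu$ is bounded away from zero.
\end{thm}

\section{Exact Estimation with Branching Cycles}\label{sec:3}

Let $X$ be a positive Harris recurrent chain, possibly periodic, on a Polish space $S$. Assume that $\pi|f|<\infty$, and put $f_c=f-\alpha$. There are a set $A$ with $\pi(A)>0$, an integer $m\ge1$, a number $\lambda>0$ and a probability $\nu$ such that
\begin{equation}\label{eq:minor}
P^m(x,\cdot)\ge\lambda\nu(\cdot),\qquad x\in A.
\end{equation}
As in \citet{GR14}, we suppose that the associated regenerations can be simulated.

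A \emph{cycle} starts with $X_0$ drawn from $\nu$. Whenever $X_k\in A$ and no trial is in progress, a trial begins. It ends at time $k+m$, and succeeds with probability equal to the density of $\lambda\nu$ with respect to $P^m(X_k,\cdot)$, evaluated at $X_{k+m}$. The cycle ends at the time $T$ of the first success. If $\pi(\{z\})>0$ for some state $z$, we may instead take $X_0=z$ and let $T$ be the first return time to $z$. Write $H_k$ for the history of the states and trial outcomes up to time $k$. In both cases $\E T<\infty$, and the cycle formula
\begin{equation}\label{eq:cycle}
\E\sum_{k<T}\varphi(X_k,X_{k+1})=\E T\cdot\E_\pi\varphi(X_0,X_1)
\end{equation}
holds for non-negative or integrable $\varphi$; see \citet[Section VII.3]{A03}.

Call a real function $u$ a \emph{control} if $\E_\pi|u(X_1)-u(X_0)|<\infty$. Truncating $u$ and using dominated convergence, we see that $\E_\pi[u(X_1)-u(X_0)]=0$ for every control. A \emph{tuning} consists of two controls $u_1,u_2$ and positive weights $w_k=w_k(H_k)$ with $\E\sum_{k<T}w_k<\infty$. We set $w_{-1}=1$.

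Given a tuning, grow a tree whose vertices at depth $k$ carry histories $H_k$. The root carries a draw of $X_0$. A vertex whose cycle has ended has no children. Any other vertex at depth $k$ has $J$ children, where $J$ is obtained by rounding $w_k/w_{k-1}$ up or down at random so as to preserve its mean. Each child extends the history by one step, independently of the others. Induction on $k$ shows that, for $\varphi\ge0$,
\begin{equation}\label{eq:many}
\E\sum_{\text{depth }k+1}\varphi(H_{k+1})=\E[w_k\varphi(H_{k+1});T>k],
\end{equation}
where the right-hand side refers to a single ordinary cycle. Let $C$ be the number of edges, which is the number of transitions simulated, and set
\[
Y=\sum_{k\ge0}\sum_{\text{depth }k+1}\frac{f(X_k)+u_1(X_{k+1})-u_1(X_k)}{w_k},\qquad
D=\sum_{k\ge0}\sum_{\text{depth }k+1}\frac{1+u_2(X_{k+1})-u_2(X_k)}{w_k}.
\]
By (\ref{eq:cycle}) and (\ref{eq:many}), the triple $(Y,D,C)$ is integrable, with
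\[
\E Y=\alpha\E T,\qquad\E D=\E T,\qquad\E C=\E\sum_{k<T}w_k .
\]
Applying (\ref{eq:Z}) to independent trees therefore gives an unbiased estimator $Z$ of $\pi f$ with finite expected work. (Charging for the draw of $X_0$ would add one to $C$, and would affect no finiteness statement below.)

We next compute $\E R^2$. Put $u=u_1-\alpha u_2$ and, along an ordinary cycle,
\[
\zeta_{k+1}=f_c(X_k)+u(X_{k+1})-u(X_k),\quad
\Psi_k=\E\Big[\sum_{k\le j<T}\zeta_{j+1}\Big|H_k\Big],\quad
\Delta_{k+1}=\zeta_{k+1}+\Psi_{k+1}-\Psi_k .
\]
Reveal the tree one generation at a time, first the numbers of children and then their histories, and consider the martingale of conditional means of $R$. This device is standard for splitting methods; see \citet{WAS20}. By (\ref{eq:many}) applied to a subtree, the descendants of a vertex at depth $k$ contribute $\Psi_k/w_{k-1}$ in conditional mean. Revealing $J$ changes this by $(J-w_k/w_{k-1})\Psi_k/w_k$. Revealing a child changes it by a further $\Delta_{k+1}/w_k$. Within each step, these changes are conditionally independent and centered. Adding their second moments and using (\ref{eq:many}), we obtain the following identity in $[0,\infty]$:
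\begin{equation}\label{eq:var}
\E R^2=\E\Psi_0^2+\E\sum_{k<T}\bigg(\frac{\Delta_{k+1}^2}{w_k}
+\frac{w_{k-1}\,\chi(w_k/w_{k-1})}{w_k^2}\,\Psi_k^2\bigg).
\end{equation}
Here $\chi(y)=(y-\lfloor y\rfloor)(\lceil y\rceil-y)\le y$ is the variance due to rounding $y$.

The simplest choice is the \emph{plain} tuning $w_k=1$, $u_1=u_2=0$. The tree is then a single cycle, with $C=D=T$ and $R=\sum_{k<T}f_c(X_k)$.

To do better, define the one-step standard deviation of a function $\varphi$ by
\[
s_\varphi(x)=\inf_c\Big(\int P(x,dy)(\varphi(y)-c)^2\Big)^{1/2}\in[0,\infty].
\]
Suppose that $P|g|<\infty$ and $g-Pg=f_c$ hold $\pi$-a.e., and that $v\triangleq s_g$ satisfies $\pi v<\infty$. Then
\[
f_c(X_k)+g(X_{k+1})-g(X_k)=g(X_{k+1})-Pg(X_k),
\]
so $\E_\pi|g(X_1)-g(X_0)|\le\pi v+\pi|f_c|$ and $g$ is a control. (For control variates built from Poisson's equation, see \citealp{HG02}.) Take $u_1=g$, $u_2=0$ and $w_k=v(X_k)+\delta$, with $\delta>0$. The $\zeta_k$'s are now martingale differences with $\E\sum_{k<T}|\zeta_{k+1}|<\infty$. Hence $\Psi_k=0$, and rounding contributes no variance. By (\ref{eq:cycle}) and (\ref{eq:var}),
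\[
\frac{\E C\,\E R^2}{(\E T)^2}=\pi(v+\delta)\cdot\pi\Big(\frac{v^2}{v+\delta}\Big)\le(\pi v+\delta)\,\pi v .
\]
Together with Theorem~\ref{thm:ratio}, this proves our result for Harris chains.

\begin{thm}\label{thm:harris}
Let $X$ be positive Harris recurrent and let $\pi|f|<\infty$. For every tuning, $Z$ is unbiased for $\pi f$ and $\E\xi<\infty$.
\begin{enumerate}
\item[(i)] With the plain tuning, $W<\infty$ if and only if $\E(\sum_{k<T}f_c(X_k))^2<\infty$.
\item[(ii)] If Poisson's equation has a solution with $\pi v<\infty$, then for each $\delta>0$ the tuning, $\kappa$ and $t$ can be chosen so that (\ref{eq:clt}) holds with $W\le(\pi v)^2+\delta$.
\end{enumerate}
\end{thm}

For bounded $f$, part (i) needs only $\E T^2<\infty$. For cycles based on a recurrent state, $\E(\sum_{k<T}f_c(X_k))^2/\E T=\sigma^2$, and finiteness of $\sigma^2$ is equivalent to the CLT for time averages \citep{GW02}. In that setting, the untuned estimator has finite variance exactly when time averages obey the CLT.

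\section{A Necessary and Sufficient Condition}\label{sec:4}

We now suppose that $\pi(\{z\})>0$ for a given state $z$, and use cycles from $z$. This covers all irreducible positive recurrent chains on countable spaces, and the waiting times of a stable $GI/G/1$ queue. The only property of $P$ that we shall use is
\begin{equation}\label{eq:stand}
\E\sum_{k<T}(1+|f(X_k)|)<\infty .
\end{equation}

An \emph{algorithm} has access to an independent random seed and to a simulator for an unknown kernel $P'$. At each step, as a measurable function of the seed and the earlier answers, it either stops and outputs $Z$, or names any state $x_i$ and receives a draw $y_i$ from $P'(x_i,\cdot)$. Its work $\xi$ is the number of draws. The estimators of Section~\ref{sec:3} are of this form.

Unbiased sequential estimators can violate information bounds at individual points \citep{S80}, so we compare algorithms on neighborhoods. For measurable $\epsilon:S\to(0,1/2]$, let $\cN(\epsilon)$ be the set of Markov kernels
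\[
P'(x,dy)=(1+h(x,y))P(x,dy),\qquad |h(x,y)|\le\epsilon(x),
\]
that satisfy (\ref{eq:stand}). Primes denote quantities computed under $P'$, with $\pi'$ defined by (\ref{eq:cycle}). Put
\[
W^*=\inf_\epsilon\ \inf_{\text{algorithms}}\ \sup_{P'\in\cN(\epsilon)}W',
\]
where the algorithm must stop a.s.\ and have mean $\alpha'=\pi'f$ under every $P'\in\cN(\epsilon)$. It may depend on $P$ and $\epsilon$ in any way.

Let $Q(x,dy)=P(x,dy)\I(y\ne z)$, $G=\sum_{k\ge0}Q^k$ and $\eta=G(z,\cdot)=\E T\cdot\pi$. Define
\[
g=Gf_c,\qquad v=s_g,\qquad \ell(x)=G1(x)\,\I(x\ne z),
\]
setting $g=\ell=0$ where $G(1+|f|)=\infty$. Then $g(z)=0$, $g$ solves Poisson's equation $\pi$-a.e., and $\ell$ is the mean time to reach $z$. If $\pi v=0$, then $\sum_{k<T}f_c(X_k)=0$ a.s.\ under every $P'\in\cN(\epsilon)$. In that case $\alpha'=\alpha$, and there is nothing to estimate.

\paragraph{A perturbation bound.}
Let $F\ge1+|f|$ be $\pi$-integrable and put $\Gamma=GF$. Since $\Gamma=F+Q\Gamma$ and $\Gamma(z)<\infty$, the set $S_0=\{\Gamma<\infty\}$ contains $z$ and is absorbing, for $P$ and for every $P'$. All bounds below are on $S_0$. For the concave function $\psi(y)=y/(1+y)$, Jensen's inequality gives
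\[
Q\psi(\Gamma)\le\psi(\Gamma-1)=\psi(\Gamma)-\frac1{\Gamma(\Gamma+1)}\le\psi(\Gamma)-\tfrac12\Gamma^{-2}.
\]
Iterating, we get $G\Gamma^{-2}\le2$. Now let $0<\rho\le1/2$, suppose that
\begin{equation}\label{eq:eps}
\epsilon\le\tfrac12\rho\,\Gamma^{-3}\quad\text{on }S_0,
\end{equation}
and put $\bar Q(x,dy)=\epsilon(x)Q(x,dy)$. Then $G\bar Q\Gamma\le\rho\le\rho\Gamma$, so $(G\bar Q)^j\Gamma\le\rho^j$ for $j\ge1$. As $|Q'-Q|\le\bar Q$, we may expand the powers of $Q'=Q+(Q'-Q)$ and regroup them into an absolutely convergent series. For $|\varphi|\le F$, this gives
\begin{equation}\label{eq:series}
G'\varphi=\sum_{j\ge0}\big(G(Q'-Q)\big)^jG\varphi,\qquad |G'\varphi-G\varphi|\le2\rho .
\end{equation}
In particular, (\ref{eq:stand}) is automatic for such $P'$. Applying (\ref{eq:series}) to $1$ and to $f$, we find that
\begin{equation}\label{eq:pert}
\alpha'=\alpha+O(\rho),\qquad g'=g-(\alpha'-\alpha)\ell+O(\rho),
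\end{equation}
uniformly on $S_0$ and over $\cN(\epsilon)$.

\paragraph{The upper bound.}
Suppose that $\pi v+\pi s_\ell<\infty$. Take $F=1+|f|+v+s_\ell$, and let $\epsilon$ satisfy (\ref{eq:eps}). For $0<\delta<1$, put $w=v+\delta(1+s_\ell)$ and use
\[
w_k=w(X_k),\qquad u_1=g+\alpha\ell,\qquad u_2=\ell .
\]
Since $P\ell-\ell$ is bounded, $\int P(x,dy)|u_i(y)-u_i(x)|$ is at most a multiple of $F(x)$. Also $w\le F$, $P'\le2P$ and $\pi'F<\infty$. So this is a tuning for every $P'\in\cN(\epsilon)$.

Under $P'$ we have $u=g-(\alpha'-\alpha)\ell$, and both $u$ and $g'$ vanish at $z$. Therefore $\Psi_k=(g'-u)(X_k)$, which is zero for $k=0$ and is $O(\rho)$ by (\ref{eq:pert}). Moreover, $\Delta_{k+1}=g'(X_{k+1})-P'g'(X_k)$. Since $\chi(y)\le y$ and $w\ge\delta$, (\ref{eq:var}) gives
\[
\E'R^2/\E'T\le\pi'(v'^2/w)+O(\rho^2)/\delta .
\]
From $P'\le(1+\rho)P$ and (\ref{eq:pert}),
\[
v'\le(1+\rho)^{1/2}\big(v+O(\rho)(1+s_\ell)\big)\le(1+\delta)w
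\]
when $\rho$ is small. Furthermore, $\E'C/\E'T=\pi'w=\pi w+O(\rho)$ by (\ref{eq:series}). Hence, for small $\rho$,
\begin{equation}\label{eq:upper}
\sup_{P'\in\cN(\epsilon)}\frac{\E'C\,\E'R^2}{(\E'T)^2}\le(1+\delta)^2(\pi w)^2+\delta .
\end{equation}

To use Theorem~\ref{thm:ratio} with a single $\kappa$ and $t$, we must check that $D$ is uniformly integrable over $\cN(\epsilon)$. Call a history \emph{short} if it has at most $n$ steps and $\Gamma\le n$ at each of its states. At such states $\delta\le w\le n$ and $0\le\ell\le n$, so the short histories contribute at most a deterministic constant to $|D|$. By (\ref{eq:many}), the mean absolute contribution of the others is at most
\[
\E'\sum_{k<T}|1+\ell(X_{k+1})-\ell(X_k)|\,\I(H_{k+1}\text{ is not short}).
\]
This integral over paths can only increase if $P'$ is replaced by the kernel $(1+\epsilon)P$. For that kernel, the integral over all histories is at most a multiple of
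$\sum_k(Q+\bar Q)^kF(z)=\sum_j(G\bar Q)^j\Gamma(z)<\infty$.
By dominated convergence, the displayed quantity tends to zero as $n\to\infty$, uniformly in $P'$. This proves uniform integrability. Letting $\delta\to0$ in (\ref{eq:upper}), we conclude that $W^*\le(\pi v)^2$.

\paragraph{The lower bound.}
Suppose that some algorithm is unbiased on $\cN(\epsilon)$, with $W'\le\bar W<\infty$ there. We may shrink $\epsilon$ so that (\ref{eq:eps}) holds with $F=1+|f|$ and $\rho=1/2$. We shall use a form of the sequential information inequality of \citet{W47} that needs no regularity conditions.

Let $v_n(x)^2=\min_c\int_{|g|\le n}P(x,dy)(g(y)-c)^2$, with minimizer $c_n(x)$. On $S_0$ we have $c_n\to Pg$, so $v_n\uparrow v$ by Fatou's lemma. Let $\eta_n=\sum_{j\le n}Q^j(z,\cdot)$, so that $d\eta_n/d\eta\uparrow1$ $\pi$-a.e. Put
\[
K_n=\{x\in S_0:\ \epsilon(x)\ge1/n,\ v_n(x)\ge1/n,\ (d\eta_n/d\eta)(x)\ge1/2\}
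\]
and, for fixed $n$,
\[
h(x,y)=\I(x\in K_n,\ |g(y)|\le n)\,\frac{g(y)-c_n(x)}{v_n(x)} .
\]
Then $\|h\|\triangleq\sup|h|\le2n^2$, $\int P(x,dy)h(x,y)=0$ and $\int P(x,dy)h(x,y)^2\le1$. For $|\theta|\le\theta_0$, with $\theta_0$ small, the kernel $P_\theta=(1+\theta h)P$ lies in $\cN(\epsilon/2)$. By (\ref{eq:series}), $\alpha(\theta)=\eta_\theta f/\eta_\theta1$ is a ratio of convergent power series. Since $g(z)=0$, the linear term gives
\begin{equation}\label{eq:deriv}
\dot\alpha(0)=\iint\pi(dx)P(x,dy)h(x,y)g(y)=\int_{K_n}v_n\,d\pi .
\end{equation}

Take $\theta_1,\theta_2\in[-\theta_0,\theta_0]$, and use the subscripts 1 and 2 for the corresponding laws. Let
\[
\cL_i=\prod_{j\le i\wedge\xi}\frac{1+\theta_2h(x_j,y_j)}{1+\theta_1h(x_j,y_j)},
\]
so that $\cL=\cL_\xi$ is the likelihood ratio of the whole run. Under $\P_1$, a draw at $x$ multiplies $\sqrt{\cL_i}$ by a factor whose conditional mean is
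\[
1-\frac12\int P(x,dy)\big(\sqrt{1+\theta_1h}-\sqrt{1+\theta_2h}\big)^2\ge1-\iota,
\qquad\iota\triangleq\frac{(\theta_1-\theta_2)^2}{8(1-\theta_0\|h\|)} .
\]
The sequence $(\sqrt{\cL_i})$ is bounded in $L^2(\P_1)$, so we may sum over all draws. Using $\sqrt{\cL_i}\le(1+\cL_i)/2$ and $\E_1[\cL_{i-1};\xi\ge i]=\P_2(\xi\ge i)$, we get
\[
\E_1(\sqrt\cL-1)^2=2(1-\E_1\sqrt\cL)
\le2\iota\sum_{i\ge1}\E_1\big[\sqrt{\cL_{i-1}};\xi\ge i\big]\le\iota(\E_1\xi+\E_2\xi).
\]
Write $\alpha_i=\alpha(\theta_i)$ and $\bar\alpha=(\alpha_1+\alpha_2)/2$. Unbiasedness gives $\alpha_2-\alpha_1=\E_1[(Z-\bar\alpha)(\sqrt\cL+1)(\sqrt\cL-1)]$. By the Cauchy--Schwarz inequality and $(\sqrt\cL+1)^2\le2(\cL+1)$,
\begin{equation}\label{eq:info}
\Big(\frac{\alpha_2-\alpha_1}{\theta_2-\theta_1}\Big)^2\le
\frac{\big(2\var_1Z+2\var_2Z+(\alpha_2-\alpha_1)^2\big)(\E_1\xi+\E_2\xi)}{8(1-\theta_0\|h\|)} .
\end{equation}

If the algorithm a.s.\ makes no draw, then $\alpha(\cdot)$ is constant and $\dot\alpha(0)=0$. Otherwise $0<\E_\theta\xi<\infty$ for all $\theta$. Given $\delta>0$, one of the countably many intervals $[(1+\delta)^j,(1+\delta)^{j+1})$, $j\in\Z$, then contains $\E_\theta\xi$ for infinitely many $\theta\in[-\theta_0,\theta_0]$. For any two of these values,
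\[
(\var_1Z+\var_2Z)(\E_1\xi+\E_2\xi)\le4(1+\delta)\bar W .
\]
Let two distinct such values approach a common accumulation point $\theta_*$. Then (\ref{eq:info}) yields $\dot\alpha(\theta_*)^2\le(1+\delta)\bar W/(1-\theta_0\|h\|)$. Sending $\delta$ and $\theta_0$ to zero gives $\dot\alpha(0)^2\le\bar W$. Finally, letting $n\to\infty$ in (\ref{eq:deriv}), we obtain
\begin{equation}\label{eq:lower}
(\pi v)^2\le\bar W .
\end{equation}

It remains to show that $\bar W<\infty$ and $\pi v>0$ force $\pi s_\ell<\infty$. Fix $n$ with $\dot\alpha(0)>0$. On $K_n$ we have $\eta\le2\eta_n$, and $\eta_nQG\le(n+1)\eta$. Therefore
\[
\eta\,|Q_\theta-Q|\,G\le2(n+1)|\theta|\,\|h\|\,\eta .
\]
By (\ref{eq:series}), we can thus choose a small $\theta$ with $\eta_\theta\ge\eta/2$ and $\alpha(\theta)\ne\alpha$. The set $\cN(\epsilon)$ contains the neighborhood of $P_\theta$ with radius $\epsilon/4$, so (\ref{eq:lower}) applied at $P_\theta$ shows that $\pi_\theta v_\theta<\infty$. Since $P_\theta\ge P/2$, we have $s_{g_\theta}\le\sqrt2\,v_\theta$, and hence $\pi s_{g_\theta}<\infty$. By (\ref{eq:pert}),
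\[
|\alpha(\theta)-\alpha|\,s_\ell\le s_{g_\theta}+v+O(1),
\]
so $\pi s_\ell<\infty$. This completes the proof of our main result.

\begin{thm}\label{thm:main}
Let $X$ be positive Harris recurrent, with $\pi(\{z\})>0$, $\pi|f|<\infty$ and $\pi v>0$. There is an algorithm that is unbiased and has bounded $W$ on some neighborhood of $P$ if and only if
\[
\pi v<\infty\qquad\text{and}\qquad\pi s_\ell<\infty .
\]
In that case $W^*=(\pi v)^2$, and the estimators of Section~\ref{sec:3} come arbitrarily close to this value.
\end{thm}

For comparison, $\pi(v^2)=\sigma^2$ and $\pi(s_\ell^2)=\var T/\E T$. If $f$ is bounded and $\E T^r<\infty$ for some $r>2$, then $v$ and $s_\ell$ both lie in $L^2(\pi)$. Theorem~\ref{thm:main} says that the right space is $L^1(\pi)$.

\section{A Drift Criterion}\label{sec:5}

We return to general Harris chains and describe a tuning that does not involve Poisson's equation. Suppose that, for some $V:S\to[1,\infty)$, $0<a<1$ and $b,c>0$,
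\begin{equation}\label{eq:drift}
PV\le V-cV^a+b\,\I_A,
\end{equation}
where $A$ is the set in (\ref{eq:minor}). By conditioning $\nu$ on a level set of $V$ and reducing $\lambda$, we may assume that $V(X_0)$ is bounded. Let $|f|\le V^\beta$ with $0\le\beta\le a$, and put $p=\beta+1-a$. We also assume that, for some $b_1\ge1$ and all $x$,
\begin{equation}\label{eq:jump}
\E_x\big[V^{2p}(X_1);V(X_1)>b_1V(x)\big]\le b_1V^{p+\beta}(x).
\end{equation}
This is automatic when one step can multiply $V$ by at most a constant.

For $0<q\le1$, concavity and (\ref{eq:drift}) give $PV^q\le V^q-qcV^{q+a-1}+b\,\I_A$, as in \citet{JR02}. Each trial accounts for at most $m$ visits to $A$, and each new trial succeeds with probability $\lambda$. Optional stopping and Fatou's lemma therefore give, for stopping times $\tau\le\tau'\le T$,
\begin{equation}\label{eq:comp}
\E\Big[V^q(X_{\tau'})+qc\sum_{\tau\le k<\tau'}V^{q+a-1}(X_k)\,\Big|\,H_\tau\Big]\le V^q(X_\tau)+bm(1+1/\lambda).
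\end{equation}
Let $\tau_j=T\wedge\inf\{k:V(X_k)\ge2^j\}$ and $E_j=\{\tau_j<\tau_{j+1}\}$. With $q=1$, (\ref{eq:comp}) shows that $\pi|f|\le\pi V^a<\infty$ and that $\P(E_j)\le\P(\tau_j<T)=O(2^{-j})$.

Fix $\gamma>0$, take $u_1=u_2=0$, and set
\begin{equation}\label{eq:tune}
w_k=2^{\lfloor\gamma j\rfloor}\qquad\text{for }\tau_j\le k<\tau_{j+1}.
\end{equation}
For such $k$, we have $V(X_k)<2^{j+1}$. With $q=1-a$, (\ref{eq:comp}) gives $\E(\tau_{j+1}-\tau_j)=O(2^{(1-a)j})\P(E_j)=O(2^{-aj})$. Hence $\E C<\infty$ if $\gamma<a$.

The ratios $w_k/w_{k-1}$ are integers, so the rounding term in (\ref{eq:var}) vanishes. With $q=p$, (\ref{eq:comp}) shows that $|\Psi_k|$ is at most a multiple of $V^p(X_k)$, so $\Psi_0$ is bounded. It also shows that $F_j\triangleq\sum_{\tau_j\le k<\tau_{j+1}}V^\beta(X_k)$ satisfies $\E F_j=O(2^{(p-1)j})$ and
\[
\E F_j^2\le2\,\E\sum_{\tau_j\le k<\tau_{j+1}}V^\beta(X_k)\,\E\Big[\sum_{k\le i<T}V^\beta(X_i)\Big|H_k\Big]
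=O(2^{pj})\,\E F_j=O(2^{(2p-1)j}).
\]
Separating cases according to whether the last step multiplies $V$ by more than $b_1$, we find from (\ref{eq:jump}) that
\[
\E[V^{2p}(X_{\tau_{j+1}});E_j]\le(b_12^{j+1})^{2p}\P(E_j)+b_12^{p(j+1)}\E F_j=O(2^{(2p-1)j}).
\]
The $\Delta_k$'s are the increments of a uniformly integrable martingale. Consequently,
\[
\E\sum_{\tau_j\le k<\tau_{j+1}}\Delta_{k+1}^2
=\E\Big[\Big(\sum_{\tau_j\le k<\tau_{j+1}}f_c(X_k)+\Psi_{\tau_{j+1}}-\Psi_{\tau_j}\Big)^2;E_j\Big]=O(2^{(2p-1)j}).
\]
By (\ref{eq:var}), $\E R^2<\infty$ if $\gamma>2p-1$. This is compatible with $\gamma<a$ exactly when $\beta<(3a-1)/2$.

We now show that no algorithm can improve this exponent. Let $\beta\in[0,a]$ exceed $(3a-1)/2$, and put $s=1/(1-a)$. Then $s<\beta s+3/2$, so we can choose $s<r<\bar r\le\beta s+3/2$ and $x_0>\bar r$. Consider all chains on $\Z_+$ of the form
\[
P(x,0)=1-P(x,x+1)=\frac{r_x}{x+x_0},\qquad r\le r_x\le\bar r .
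\]
For $V(x)=(1+x)^s$, we have $PV(x)-V(x)=(s-r_x+o(1))x^{s-1}$ and $V(X_1)\le2^sV(X_0)$. So (\ref{eq:drift}) and (\ref{eq:jump}) hold throughout the family, with common constants and a finite set $A$.

Take $z=0$ and $f(x)=x^{\beta s}\I(x>0)$. Starting from $x$, the chain climbs to $2x$ before hitting $0$ with probability bounded away from zero. For large $x$, $f_c$ is at least a positive multiple of $x^{\beta s}$ on $[x,\infty)$. Thus, up to positive constants and for large $x$,
\begin{equation}\label{eq:age}
g(x)\gtrsim x^{\beta s+1},\qquad
v(x)=\sqrt{P(x,0)P(x,x+1)}\,g(x+1)\gtrsim x^{\beta s+1/2},\qquad
\pi(x)\gtrsim x^{-\bar r}.
\end{equation}
It follows that $\pi v=\infty$ for every chain in the family.

Suppose that some algorithm were unbiased, with $W<\infty$, for each of these chains. The quantity $\E(\xi+Z^2)$ is a countable sum over the possible finite lists of queries and answers. Each term is a fixed non-negative coefficient times a finite product of transition probabilities. The sum is therefore lower semicontinuous on the compact product space $[r,\bar r]^{\Z_+}$. By Baire's theorem, it is bounded on some non-empty open set. That set contains a neighborhood $\cN(\epsilon)$ of one of its members, which contradicts Theorem~\ref{thm:main}. We have now established both halves of the following theorem.

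\begin{thm}\label{thm:drift}
Let $X$ be a positive Harris chain satisfying (\ref{eq:drift}) and (\ref{eq:jump}), with $0\le\beta<(3a-1)/2$. Use the tuning (\ref{eq:tune}) with $\max(0,2p-1)<\gamma<a$. Then $Z$ is unbiased and (\ref{eq:clt}) holds for every $f$ with $|f|\le V^\beta$.

If instead $\beta\in[0,a]$ exceeds $(3a-1)/2$, there are a family of chains satisfying (\ref{eq:drift}) and (\ref{eq:jump}), and a function $0\le f\le V^\beta$, such that no algorithm is unbiased with $W<\infty$ for every chain in the family.
\end{thm}

We do not settle the boundary case $\beta=(3a-1)/2$. Time averages break down well before it. Indeed, if $\beta>a-1/2$, we may take $s<r<\bar r\le2\beta s+2$ in the family above, and (\ref{eq:age}) then gives $\sigma^2=\infty$. Note also that a geometric drift condition implies (\ref{eq:drift}) for every $a<1$. If, in addition, $V(X_1)/V(X_0)$ is bounded, Theorem~\ref{thm:drift} covers every $\beta<1$.

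\section{Examples}\label{sec:6}

Consider first the uniformized $M/M/1$ queue length, which moves from $x$ to $x+1$ with probability $p<1/2$ and to $(x-1)^+$ with probability $q=1-p$. Here $\pi(x)=(1-\rho)\rho^x$ with $\rho=p/q$. With $z=0$, the function $\ell$ is linear, so $s_\ell$ is bounded. For non-decreasing $f\in L^1(\pi)$, Poisson's equation gives
\[
p\,\pi(x)\big(g(x+1)-g(x)\big)=\sum_{y>x}\pi(y)f_c(y)\ge0,\qquad
v(x)=\sqrt{pq}\,\big(g(x+1)-g((x-1)^+)\big).
\]
Summing over $x$ and applying Theorem~\ref{thm:main}, we obtain
\[
W^*=\frac{\mathbf{cov}_\pi(X_0,f(X_0))^2}{pq}.
\]
For $f(x)=\I(x\ge n)$, this equals $n^2\rho^{2n}/(pq)$, whereas $\sigma^2\ge\pi(n-1)v(n-1)^2\ge\rho^n(1-\rho^n)^2/(1-\rho)$. For $f(x)=\rho^{-\beta x}$ with $1/2\le\beta<1$, $W^*$ is finite although $\pi(f^2)=\infty$. Exact estimation then converges at the square root rate, while an average of iid exact samples from $\pi$ does not.

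Next, let the chain jump from $0$ to a random level in $\Z_+$ and then descend by one unit at each step. Take $f(x)=\I(x=0)$, so that $\alpha=1/\E T$. Then $\ell(x)=x$, $g(x)=-\alpha x$, and $v$ vanishes except at $0$. Hence
\[
W^*=\alpha^4\var T,\qquad\sigma^2=\alpha^3\var T .
\]
In particular, for bounded $f$, the condition $\E T^2<\infty$ cannot be replaced by a lower moment without some restriction on jumps, such as (\ref{eq:jump}).

Finally, consider the random walk Metropolis chain with standard normal proposals, whose target is Student's distribution with $d$ degrees of freedom. This chain has no recurrent state, but compact intervals satisfy (\ref{eq:minor}). For $V(x)=(1+x^2)^{s/2}$ with $2<s<d+2$, a Taylor expansion gives
\[
PV(x)-V(x)\sim\tfrac12s(s-2-d)|x|^{s-2}\qquad\text{as }|x|\to\infty .
\]
So (\ref{eq:drift}) holds with $a=1-2/s$. Because the proposals have normal tails, the left-hand side of (\ref{eq:jump}) is bounded when $b_1\ge2$. The condition of Theorem~\ref{thm:drift} becomes $\beta s<s-3$. Taking $s$ close to $d+2$, we obtain an unbiased estimator with a square root convergence rate whenever $|f(x)|$ is at most a multiple of $(1+|x|)^k$ for some $0\le k<d-1$.

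\end{document}
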